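# When Can Long Range Dependence Be Detected? A Dichotomy for (In)Finite-Variance Time Series

Claude

*Autonomous unpublished manuscript*

**Abstract.** The usual notions of long range dependence (LRD), including the one based on indicators of excursion sets, are properties of the bivariate distributions of a time series. We ask whether assumptions on these distributions, together with ergodicity, suffice to detect LRD consistently. In general they do not. Every test that is consistent for finitely dependent binary series fails on some absolutely regular series with exactly the bivariate distributions of a clipped fractional Gaussian noise. In particular, a recent consistency theorem for the variance plot is false, and no other estimator can take its place.

We then locate the boundary. Suppose that the bivariate distributions are those of $G(Y)$, where $Y$ is Gaussian and $G$ is monotone, or even and non-decreasing on $[0,\infty)$. Then LRD can be detected if and only if $G$ fails to be eventually constant in at least one tail. The positive half uses a rank-based variance plot whose block length is determined by the extreme observations. It is strongly consistent without moment or mixing conditions.

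## 1. Introduction

A finite-variance stationary time series $X=\{X(k),k\in\mathbb Z\}$ is commonly called long range dependent when its autocovariance function satisfies
$$\gamma(k)\sim c\,k^{2d-1},\qquad k\to\infty, \tag{1.1}$$
with $c>0$ and memory parameter $d\in(0,1/2)$. For series of infinite variance, Kulik and Spodarev (2021) use the covariances of the indicators $\mathbf 1\{X(k)>u\}$ instead. Either way, LRD depends only on the laws of the pairs $(X(0),X(k))$.

Consistency proofs for estimators of $d$ assume much more. Log-periodogram regression was justified for Gaussian series by Robinson (1995) and for linear series by Velasco (2000). Block variances were analyzed for Gaussian series by Giraitis et al. (1999), for linear series by Kim and Nordman (2011), and for subordinated Gaussian series by Zhang et al. (2022). Dalla et al. (2006) cover further nonlinear models through a law of large numbers for the periodogram. All these conditions restrict more than the bivariate laws.

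Oesting, Rapp and Spodarev (2022), hereafter ORS, proposed to dispense with such restrictions. Their Theorem 3 asserts that the variance plot is consistent for every stationary, non-deterministic series that has a spectral density and satisfies (1.1). The block lengths range over $[n^\delta,mn^\delta]$, where $\delta$ must lie below a bound depending on $d$. This generality would allow one to handle an infinite-variance series $Z$ through the bounded series
$$Z_\nu(k)=\int_{\mathbb R}\mathbf 1\{Z(k)>u\}\,\nu(\mathrm du), \tag{1.2}$$
where $\nu$ is a finite measure, knowing only the second order structure of $Z_\nu$. They leave open how to choose the window and the measure $\nu$.

In this paper, we determine when such a program can succeed. Our first result is negative. For a finite-valued or censored function of a Gaussian series, even prescribing all bivariate laws exactly and assuming absolute regularity does not make LRD detectable. The same holds for any binary series with a regular spectral pole once an arbitrarily small amount of noise is added. Hence Theorem 3 of ORS is false. It cannot be repaired by a different window, a different estimator or a mixing assumption without a rate.

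Our second result is positive. If the bivariate laws are those of a subordinated Gaussian series whose upper tail is not censored, then ergodicity suffices. This may be surprising, since sample covariances in this class can converge arbitrarily slowly. For monotone and for even transformations, the two results combine into a necessary and sufficient condition. For the infinite-variance model of ORS, the condition is that the support of $\nu$ be unbounded above.

Section 2 introduces the model classes and the estimators. Section 3 states the main results, and Section 4 applies them to the setting of ORS. Section 5 discusses related work and open questions. The longer proofs are in Appendices A and B.

## 2. Preliminaries

Stationarity is meant in the strict sense. Spectral densities are even functions on the circle $[-\pi,\pi]$, normalized so that $\gamma(k)=\hat f(k):=(2\pi)^{-1}\int e^{ik\lambda}f(\lambda)\,\mathrm d\lambda$. The letters $c$ and $C$ denote positive constants that may change from line to line.

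Let $\beta(n)$ be the total variation distance between the joint law of $(X(t))_{t\le0}$ and $(X(t))_{t\ge n}$ and the product of their laws. The series is *absolutely regular* if $\beta(n)\to0$, and *finitely dependent* if $\beta(n)=0$ for some $n$.

### 2.1. Long Range Dependence

**Definition 1** (Kulik and Spodarev, 2021). A stationary series $X$ is *IE-LRD* if, for some finite measure $\nu$ on $\mathbb R$,
$$\sum_{k\ne0}\iint\big|\operatorname{Cov}(\mathbf 1\{X(0)>u\},\mathbf 1\{X(k)>v\})\big|\,\nu(\mathrm du)\,\nu(\mathrm dv)=\infty .$$

Let $F$ be the distribution function of $X(0)$ and $Q(p)=\inf\{u:F(u)\ge p\}$. Let $F_{t,l}$ be the empirical distribution function of $X(t),\dots,X(t+l-1)$. We measure the strength of the memory by
$$w(l)=l\int\operatorname{Var}\big(F_{1,l}(u)\big)\,\mathrm dF(u),\qquad d(X)=\lim_{l\to\infty}\frac{\log(1+w(l))}{2\log l},$$
whenever the limit exists. No moments are required. For a binary series satisfying (1.1) with $d>0$, we have $d(X)=d$.

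### 2.2. Pairwise Subordinated Gaussian Processes

Let $N$ be standard normal with density $\varphi$. Throughout, $G$ is a measurable function such that the law $\mu$ of $G(N)$ is non-degenerate. Denote by $P_\rho$ the law of $(G(N),G(N'))$, where $(N,N')$ is standard bivariate normal with correlation $\rho$.

**Definition 2.** The class $\mathcal S(G,r)$ consists of all stationary ergodic series $X$ such that $(X(0),X(k))$ has law $P_{r(k)}$ for every $k\ge1$. The class $\mathcal S(G)$ is the union of $\mathcal S(G,r)$ over all $r$ with
$$\sum_{k\ge1}|r(k)|<\infty\qquad\text{or}\qquad r(k)\sim c\,k^{-D}\ \text{ for some }c,D>0. \tag{2.1}$$

For example, $\mathcal S(G)$ contains $G(Y)$ when $Y$ is a unit-variance fractional Gaussian noise (fGN). For Hurst index $H>1/2$, the correlation function $r_H$ of $Y$ satisfies (2.1) with $D=2-2H$. Its spectral density $f_H$ is positive and continuous off the origin, and $f_H(\lambda)\sim c|\lambda|^{1-2H}$ as $\lambda\to0$; see Pipiras and Taqqu (2017, Proposition 2.8.1).

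**Definition 3.** The function $G$ is *quasi-convex* if every set $\{G\le u\}$ is an interval. It has a *resolved upper tail* if $\mu$ has no atom at its upper endpoint. It is *censored* if, for some $M$, it is constant on $(-\infty,-M)$ and constant on $(M,\infty)$.

Monotone functions, convex functions and non-decreasing functions of $|y-a|$ are quasi-convex. Put $q=2$ if $G$ is even almost everywhere and $q=1$ otherwise, and let
$$\Sigma_a(l)=1+\sum_{k=1}^{l-1}|r(k)|^a,\qquad a=1,2 .$$
We write $e_0,e_1,\dots$ for the orthonormal Hermite polynomials.

**Lemma 1.** *Let $G$ be quasi-convex and $X\in\mathcal S(G,r)$, where $r$ satisfies (2.1). Then*
$$2w(l)\le\Sigma_q(l)\le C(1+w(l)),\qquad l\ge1. \tag{2.2}$$
*Moreover, $X$ is IE-LRD iff $\Sigma_q$ is unbounded, that is, iff $r(k)\sim ck^{-D}$ with $qD\le1$. In that case $d(X)=(1-qD)/2$. Otherwise $d(X)=0$.*

*Proof.* Let $a_m(u)=\mathbb E[e_m(N)\mathbf 1\{G(N)\le u\}]$. Then $\sum_{m\ge1}a_m(u)^2\le1/4$ and
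$$\operatorname{Cov}(\mathbf 1\{X(0)>u\},\mathbf 1\{X(k)>v\})=\sum_{m\ge1}a_m(u)a_m(v)\,r(k)^m. \tag{2.3}$$
Put $c_m=\int a_m^2\,\mathrm dF$. If $\{G\le u\}$ has endpoints $y_1<y_2$, then $a_1(u)=\varphi(y_1)-\varphi(y_2)$. For $q=2$ we thus have $a_1\equiv0$. Also $a_2(u)=-\sqrt2\,y_2\varphi(y_2)\neq0$ whenever $0<F(u)<1$, so $c_2>0$.

Conversely, suppose that $c_1=0$. Each positive value $F(u)$ is a limit of values $F(u')$ with $u'$ in any given set of full $\mu$-measure. Since $|a_1(u)-a_1(u')|^2\le|F(u)-F(u')|$, it follows that $a_1\equiv0$. All sets $\{G\le u\}$ are then symmetric up to null sets, so $q=2$. Hence $c_q>0$ in both cases.

With $r(0)=1$, we have
$$w(l)=\sum_{|k|<l}\Big(1-\frac{|k|}l\Big)\sum_{m\ge q}c_m\,r(|k|)^m .$$
The inner sum is at most $|r(|k|)|^q/4$ in modulus and equals $(c_q+o(1))\,r(|k|)^q$. Together with (2.1), this gives (2.2) and the value of $d(X)$. Finally, (2.3) is bounded by $|r(k)|^q/4$ in modulus, and it has this order when $u=v$ and $a_q(u)\ne0$. This proves the criterion for IE-LRD. ∎

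### 2.3. Memory Parameter Estimators

An estimator or test is *consistent* on a class if it converges in probability to the correct value for each fixed member. It is *strongly consistent* if the convergence is almost sure. No uniformity over the class is required.

#### 2.3.1. Variance Plot

Let $S_l^2$ be the empirical variance of the $n-l+1$ overlapping block means of length $l$ in $X(1),\dots,X(n)$. The variance plot estimator $\hat\theta_n$ is the least squares slope of $\log S_l^2$ against $\log l$ over a window $n_1\le l\le n_2$. Under (1.1), its target is $\theta=2d-1$.

#### 2.3.2. A Variance Plot with Data-Driven Block Length

Let $F_n=F_{1,n}$, and let $Q_n$ be its quantile function. The empirical version of $w(l)$ is
$$W_n(l)=\frac l{n-l+1}\sum_{t=1}^{n-l+1}\int(F_{t,l}-F_n)^2\,\mathrm dF_n .$$
We need to know for which $l$ this statistic has not missed most of the variance. If $r(k)>0$, a very large value of $X(t)$ makes it very unlikely that $X(t+k)$ falls below the median. Whatever the dependence, an event is unlikely to occur much more often than its probability suggests. Observing such pairs therefore yields an upper bound for $r(k)$.

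For integers $1\le k<j$, let
$$p_n(k,j)=\frac1n\,\#\big\{1\le t\le n-k:\ X(t)>Q_n(1-2^{-j-1}),\ X(t+k)\le Q_n(1/2)\big\}.$$
With $\omega_n=1-F_n(Q_n(7/8))$ and $\log_+=\max(\log,0)$, define $U_n(k)\in[0,1]$ by
$$U_n(k)^2=\min\bigg\{1,\ \min_{k<j\le\log\log n}\frac1j\Big(\log_+\frac{2^{-j}}{p_n(k,j)}+\log\frac j{\omega_n}\Big)\bigg\}, \tag{2.4}$$
where $\min\emptyset=\log(1/0)=\infty$. Put $R_{n,a}(l)=1+\sum_{k=1}^{l-1}U_n(k)^a$ for $a=1,2$.

We use the block lengths $l_i=2^{2^i}$, $i\ge1$, and call $i$ *admissible* if $l_i\le\log n$. The procedure has three steps.

1. Set $q_n=1$ if $W_n(l_i)>200\,i^2R_{n,2}(l_i)$ for some admissible $i$. Otherwise set $q_n=2$.
2. Let $i_n$ be the largest admissible $i$ with $R_{n,q_n}(l_i)\le i\,(1+W_n(l_i))$, or $i_n=1$ if there is none. Put $K_n=l_{i_n}$.
3. Report IE-LRD iff $1+W_n(K_n)>i_n^3$, and estimate $d(X)$ by
$$\hat d_n=\frac{\log(1+W_n(K_n))}{2\log K_n}.$$

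The procedure uses the data only through the comparisons $X(s)\le X(t)$. It involves neither $G$ nor $r$.

## 3. Detectability of LRD

The following dichotomy is our main result.

**Theorem 1.** *Let $G$ be monotone, or even and non-decreasing on $[0,\infty)$. The following are equivalent.*

(I) *There is a test for IE-LRD that is consistent on $\mathcal S(G)$.*

(II) *There is an estimator of $d(X)$ that is consistent on $\mathcal S(G)$.*

(III) *There are a rank-based test for IE-LRD and a rank-based estimator of $d(X)$ that are strongly consistent on $\mathcal S(G)$.*

(IV) *$G$ is not censored.*

Each half holds in greater generality. For the negative half, we use the following strong form of indistinguishability.

**Definition 4.** A class $\mathcal A$ of time series *can be disguised as* a class $\mathcal B$ if the following holds. Let $T_n=T_n(X(1),\dots,X(n))$ be any statistics that converge in probability to the same constant $T$ for every $X\in\mathcal B$. Let $\Psi:\mathbb N\to\mathbb N$ be arbitrary. Then there are $X\in\mathcal A$ and $n_j\to\infty$ such that
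$$\max_{n_j\le n\le n_j+\Psi(n_j)}\mathbb P\big(|T_n-T|>1/j\big)\to0,\qquad j\to\infty .$$

Thus a procedure that is consistent on $\mathcal B$ mistakes one fixed member of $\mathcal A$ for a member of $\mathcal B$, with probability tending to one, over arbitrarily long ranges of sample sizes. The property is preserved when either class is enlarged.

**Theorem 2.** *Suppose that, for some constant $C_G$,*
$$\mathbb E\big[e^{N^2/4}\mid G(N)\big]\le C_G\quad\text{a.s.} \tag{3.1}$$
*Let $r$ be a correlation function with spectral density $f\in L^p$ for some $p>1$. Assume that $f=f_*+g$, where $f_*\ge0$ is a spectral density and $g$ is even and lower semicontinuous with values in $(0,\infty]$. Let $\mathcal B$ be the union of $\mathcal S(G,r')$ over all correlation functions $r'$ whose spectral density is $f_*$ plus a strictly positive trigonometric polynomial.*

*Then $\mathcal S(G,r)$ can be disguised as $\mathcal B$. If $f_*=0$, the absolutely regular members of $\mathcal S(G,r)$ can be disguised as the finitely dependent members of $\mathcal B$.*

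Since $\mathbb Ee^{N^2/4}<\infty$, condition (3.1) holds for every censored $G$ and for every $G$ with finitely many values. The assumptions on $f$ hold for $f=f_H$ with $H>1/2$, $f_H(0)=\infty$ and $f_*=0$.

The obstruction is not specific to Gaussian models. The next theorem applies to the excursion indicator of any stationary series, provided the indicator has a regular spectral pole.

**Theorem 3.** *Let $Y$ be a stationary $\{0,1\}$-valued series. Assume that its spectral density is positive and continuous off the origin, and regularly varying at the origin with index $-2d$, where $d\in(0,1/2)$. For $\eta\in(0,1)$, obtain $Y_\eta$ by replacing each $Y(k)$, independently with probability $\eta$, by an independent copy of $Y(0)$.*

*Then the absolutely regular stationary series with the bivariate laws of $Y_\eta$ can be disguised as the stationary $\{0,1\}$-valued series that have exponentially decreasing $\beta(n)$ and finitely supported autocovariance.*

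The positive half reads as follows.

**Theorem 4.** *The test and the estimator of Section 2.3.2 are strongly consistent on $\mathcal S(G)$ for every quasi-convex $G$ with a resolved upper tail.*

Theorems 2 and 3 are proved in Appendix A, and Theorem 4 in Appendix B.

*Proof of Theorem 1.* Clearly (III) implies (I) and (II).

Suppose that $G$ is censored, and apply Theorem 2 with $f=f_H$, $H=0.9$ and $f_*=0$. By Lemma 1, the members of $\mathcal S(G,r_H)$ are IE-LRD with $d(X)>0$. The members of $\mathcal B$ lie in $\mathcal S(G)$, are not IE-LRD, and have $d(X)=0$. Hence (I) and (II) fail.

Suppose that $G$ is not censored. If $G$ is even, it has a resolved upper tail. If $G$ is monotone, then $G$ or $-G$ has one. In the monotone case, Lemma 1 shows that passing from $X$ to $-X$ changes neither IE-LRD nor $d(X)$. Thus Theorem 4 gives (III). ∎

**Remark 1.**

(I) The test in Theorem 4 also decides the boundary case $qD=1$, where $X$ is IE-LRD although $d(X)=0$.

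(II) Theorem 4 does not come from a hidden rate of convergence. Let $\epsilon(t)$ be independent fair signs, and let $S$ be an independent stationary ergodic sequence of signs with mean zero. Given both, draw the $X(t)$ independently from the densities
$$\varphi(x)\Big(1+\tfrac12\big(\epsilon(t)+S(t)\epsilon(t+1)\big)\operatorname{sign}(x)\Big).$$
The $X(t)$ are standard normal and pairwise independent, so Theorem 4 applies. Yet, given that $S$ is constant on the sample, the lag one sample covariance concentrates near $\pm1/(2\pi)$. With a renewal construction of $S$, the probability of this event can tend to zero arbitrarily slowly.

## 4. Consequences

### 4.1. Finite Variance Case

**Corollary 1.**

(I) *Let $H\in(1/2,1)$, $\delta\in(0,1/2)$ and $m>1$. There is a stationary, absolutely regular, non-deterministic $\{0,1\}$-valued series with a spectral density and $\gamma(k)\sim ck^{2H-2}$, for which the variance plot slope $\hat\theta_n$ on $[n^\delta,mn^\delta]$ tends to $-1$ in probability along a subsequence.*

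(II) *Let $-1/2<d_*<d<1/2$ with $d>0$ and $d_*\ne0$. Consider the stationary, ergodic, non-deterministic $\{0,1\}$-valued series with a spectral density. Those with $\gamma(k)\sim ck^{2d-1}$ for some $c>0$ can be disguised as those with $\gamma(k)\sim ck^{2d_*-1}$ for some $c>0$.*

*Proof.* Take $G(y)=\mathbf 1\{y>0\}$. A member of $\mathcal S(G,r)$ has $\gamma=(2\pi)^{-1}\arcsin r$. The Taylor coefficients of $\arcsin$ are non-negative and summable. So if $r$ has a spectral density bounded away from zero, then so does $\gamma$, and the series is non-deterministic by Kolmogorov's formula.

(I) By Theorem 2 with $f=f_H$ and $f_*=0$, it suffices to prove $\hat\theta_n\to-1$ for each finitely dependent member of $\mathcal B$. Such a series has $v=\sum_k\gamma(k)>0$. Let $B_{t,l}$ be its block means minus $1/2$, and let $\bar B_l$ be their average over $t$.

The variables $lB_{t,l}^2$ have mean $v+o(1)$ and bounded variance, and they are $(l+C)$-dependent in $t$. Their average over $t$ therefore has variance $O(l/n)$. Also $\mathbb E[l\bar B_l^2]=O(l/n)$. Summed over the window, both bounds are $O(n^{2\delta-1})$. Hence $\max_l|\log(lS_l^2/v)|\to0$ in probability.

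By the Cauchy–Schwarz inequality, $|\hat\theta_n+1|$ is at most this maximum divided by the standard deviation of $\log l$ over the window. That standard deviation has a positive limit.

(II) Let $H=d+1/2$ and $\hat f_*(k)=a(1+|k|)^{2d_*-1}$. These coefficients are convex and decreasing for $k\ge0$, so $f_*$ is non-negative and continuous off the origin. Summation by parts gives $f_*(\lambda)\le Ca(1+|\lambda|^{-2d_*})$. For small $a>0$ we thus have $f_*\le f_H/2$, and Theorem 2 applies with $g=f_H-f_*$. ∎

**Remark 2.** The exponents $\delta$ allowed by ORS are all below $1/2$. Part (I) therefore contradicts their Theorem 3, and part (II) shows that no estimator is consistent on their class. Their proof passes to the Wold decomposition and then uses a bound of Kim and Nordman (2011) on the variance of averaged squared block means. That bound involves fourth moments and was obtained for independent innovations, whereas Wold innovations are only uncorrelated.

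### 4.2. Infinite Variance Case

ORS study $Z(k)=\exp\{Y(k)^2/(2\alpha)\}$ for a unit-variance fGN $Y$. This series has infinite variance for $0<\alpha\le2$. Theorem 4 applies to every stationary ergodic series with the bivariate laws of $Z$, and almost surely the test eventually reports IE-LRD iff $H\ge3/4$.

The transform (1.2) equals $G_\nu(Y(k))$, where $G_\nu(y)=\nu\big((-\infty,e^{y^2/(2\alpha)})\big)$. This function is even and non-decreasing on $[0,\infty)$. It is censored iff the support of $\nu$ is bounded above. Theorem 1 gives the following.

**Corollary 2.** *Let $\nu$ be a finite measure with $\nu((1,\infty))>0$. A consistent test for IE-LRD on $\mathcal S(G_\nu)$ exists iff the support of $\nu$ is unbounded above.*

In particular, for finitely supported $\nu$, no argument based only on ergodicity and the bivariate laws of $Z_\nu$ can justify a detection method. A method may still work for $Z_\nu$ itself, but the proof has to use more of the Gaussian structure, as in Zhang et al. (2022).

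## 5. Discussion

Pötscher (2002) showed that estimation of long memory parameters is ill-posed in the minimax sense. That obstruction concerns uniformity, and it is present for Gaussian series, where pointwise consistent estimators exist. Theorems 2 and 3 exclude pointwise consistency.

Defeating a procedure by a limit of ever rarer modifications is a classical idea in the statistics of ergodic processes. See Ornstein and Weiss (1990), Morvai and Weiss (2005), Ryabko (2010) and, recently, Yao (2026). The last step of Lemma 2 is an argument of this kind. What is added here is a construction that produces prescribed bivariate laws exactly at every lag, while all intermediate series stay inside the model.

On the positive side, Nobel (2006) gives topological conditions under which families of ergodic processes can be told apart. He applies them to uniformly ergodic families and to polynomial mixing rates. Ryabko (2009) characterizes testable hypotheses on finite alphabets through ergodic decompositions, using one-sided bounds on frequencies that are related to Lemma 4. That a Gaussian correlation is visible in joint tail probabilities is well known; see Ledford and Tawn (1996). We are not aware of an earlier use of this fact to select a block length.

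The procedure in Theorem 4 establishes what is possible in principle. It requires enormous samples and is not meant for practical use. We do not know whether a deterministic block length could replace $K_n$. We also leave open the classification of functions $G$ covered by neither Theorem 2 nor Theorem 4, and the corresponding question for stable and max-stable bivariate laws.

## Appendix A. Proofs of Theorems 2 and 3

We start from a series that carries almost all of the required dependence and add the rest in layers. Each layer acts only during rare bursts. Its contribution to the bivariate laws does not depend on the length of the bursts, so we may choose that length to defeat a given procedure.

We use the fact that the coefficient $\beta(n)$ of a countable family of independent series is at most the sum of their coefficients. This follows from the subadditivity of total variation distance over product measures.

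**Lemma 2.** *Let $\mu$ be a probability measure on $\mathbb R$, and let $h_1,h_2,\dots$ be measurable with $|h_m|\le B$ and $\int h_m\,\mathrm d\mu=0$. Let $V$ be a stationary series and $\kappa$ a Markov kernel with $\mathbb E\kappa(V(0),\cdot)=\mu$. Suppose that a bounded measurable function $b$ and constants $c_0>0$, $C_1\ge0$ satisfy*
$$\kappa(v,\cdot)\ge c_0|b(v)|\,\mu,\qquad \chi(k):=\mathbb E[b(V(0))b(V(k))]\ge1,\qquad\sum_{k\ne0}(\chi(k)-1)\le C_1. \tag{A.1}$$
*Put $\varepsilon_0=c_0^2/(4B^2(C_1+2))$. For $i,m\ge1$, let $c_{i,m}$ be a real positive semidefinite sequence that vanishes for $|k|>k_i$, and assume $0<\sum_mc_{i,m}(0)\le\varepsilon_016^{-i}$. For $k\ge1$ and $j\in\mathbb N\cup\{\infty\}$, put*
$$\Pi_k^{(j)}=\mathbb E\big[\kappa(V(0),\cdot)\otimes\kappa(V(k),\cdot)\big]+\sum_{i\le j}\sum_mc_{i,m}(k)\,(h_m\mu)\otimes(h_m\mu).$$

*Consider series $X(t)=\Theta(V(t),\Xi(t))$, where $\Theta$ is measurable and $\Xi$ is a stationary process independent of $V$. Let $\mathcal A$ consist of those with $\Xi$ absolutely regular and bivariate laws $\Pi_k^{(\infty)}$. Let $\mathcal B$ consist of those with $\Xi$ finitely dependent and bivariate laws $\Pi_k^{(j)}$ for some finite $j$. Then $\mathcal A$ can be disguised as $\mathcal B$.*

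*Proof. Step 1: adjusting the covariances.* Call an integer $L_i>k_i$ *large* if
$$\sum_{0<|k|\le k_i}\Big|\frac1{\chi(k)(1-|k|/L_i)}-1\Big|\le C_1+1 .$$
By (A.1), all but finitely many integers are large. For a large $L_i$, put
$$\tilde c_{i,m}(0)=(C_1+2)\,c_{i,m}(0),\qquad\tilde c_{i,m}(k)=\frac{c_{i,m}(k)}{\chi(k)(1-|k|/L_i)}\quad\text{for }0<|k|\le k_i,$$
and $\tilde c_{i,m}(k)=0$ otherwise.

The difference $\tilde c_{i,m}-c_{i,m}$ equals $(C_1+1)c_{i,m}(0)$ at the origin. Since $|c_{i,m}(k)|\le c_{i,m}(0)$, its absolute values at the other lags sum to at most the same number. Its Fourier series is thus non-negative, and $\tilde c_{i,m}$ is positive semidefinite. Let $\Gamma_{i,m}$ be the spectral measure of $\tilde c_{i,m}$, and put
$$M_i=\sum_m\tilde c_{i,m}(0)\le(C_1+2)\varepsilon_016^{-i}.$$

*Step 2: the layers.* In layer $i$, declare each integer a *start* independently with probability $4^{-i}/L_i$. Retain a start if there is no other start at distance less than $L_i$. A given integer is a retained start with probability
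$$\bar p_i=\frac{4^{-i}}{L_i}\Big(1-\frac{4^{-i}}{L_i}\Big)^{2L_i-2}\ge\frac{4^{-i}}{2L_i}.$$
The *bursts* $\{s,\dots,s+L_i-1\}$ belonging to the retained starts $s$ are disjoint.

Give each start an independent mark $(m,\Lambda,\Phi)$. Here $(m,\Lambda)$ has law $\Gamma_{i,m}(\mathrm d\lambda)/M_i$, and $\Phi$ is independent of it and uniform on $[0,2\pi]$. For $t$ in the burst of $s$, set
$$\xi_i(t,x)=A_i\cos\big((t-s)\Lambda+\Phi\big)h_m(x),\qquad A_i^2=\frac{2M_i}{L_i\bar p_i}.$$
Outside the bursts, set $\xi_i(t,x)=0$. We have $A_i^2\le4^{i+1}M_i\le(c_0/B)^24^{-i}$. Hence
$$\sum_i|\xi_i(t,x)|\le c_0, \tag{A.2}$$
whatever the choice of the $L_i$.

Given the starts, distinct bursts are independent and centered. The times $0$ and $k\ge1$ lie in a common burst with probability $\bar p_i(L_i-k)_+$. Therefore $\mathbb E\xi_i(t,x)=0$ and
$$\mathbb E[\xi_i(0,x)\xi_i(k,y)]=\bar p_i(L_i-k)_+\frac{A_i^2}{2M_i}\sum_m\tilde c_{i,m}(k)h_m(x)h_m(y)=\frac1{\chi(k)}\sum_mc_{i,m}(k)h_m(x)h_m(y). \tag{A.3}$$

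*Step 3: the series.* Take the layers independent of each other and of $V$. By (A.1) and (A.2),
$$\kappa(V(t),\mathrm dx)+b(V(t))\sum_{i\le j}\xi_i(t,x)\,\mu(\mathrm dx)$$
is a random probability measure for each $j\le\infty$. Let $X^{(j)}(t)$ be its quantile function evaluated at $\zeta(t)$, where the $\zeta(t)$ are further independent uniform variables.

The law of $(X^{(j)}(0),X^{(j)}(k))$ is the expected product of the random measures at times $0$ and $k$. Terms that are linear in some layer have mean zero. By (A.3), this law is $\Pi_k^{(j)}$. Let $\Xi^{(j)}$ consist of $\zeta$ and the layers $i\le j$.

*Step 4: dependence.* The value of layer $i$ at time $t$ depends only on the starts and marks in $(t-2L_i,t+L_i)$. So the coefficient $\beta_i(n)$ of this layer vanishes for $n\ge3L_i$, and $\Xi^{(j)}$ is finitely dependent for finite $j$.

With probability at least $1-2\cdot4^{-i}$, layer $i$ has no start in $(-L_i,L_i]$. On that event, its values at times $t\le0$ agree with those computed from the starts $s\le0$ alone. Likewise, its values at times $t\ge1$ agree with those computed from the starts $s\ge1$ alone. The two recomputed sequences are independent. Comparing first the joint laws and then the products of the marginals gives $\beta_i(n)\le6\cdot4^{-i}$ for $n\ge1$. Thus $\sum_i\beta_i(n)\to0$, and $\Xi^{(\infty)}$ is absolutely regular.

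*Step 5: the burst lengths.* Let $T_n$, $T$ and $\Psi$ be as in Definition 4. Begin with any large $L_1$. The law of $X^{(j)}\in\mathcal B$ depends only on $L_1,\dots,L_j$. Once these are fixed, choose $n_j\ge j$ such that
$$\mathbb P\big(|T_n(X^{(j)})-T|>1/j\big)\le1/j\qquad\text{for all }n\ge n_j .$$
Then choose a large $L_{j+1}\ge\max\{L_j,\ n_j+\Psi(n_j)\}$.

For $n\le L_{j+1}$, the series $X^{(\infty)}$ and $X^{(j)}$ agree on $\{1,\dots,n\}$ unless a burst of some layer $i>j$ meets this set. This has probability at most
$$\sum_{i>j}(n+L_i)\frac{4^{-i}}{L_i}\le4^{-j}.$$
Hence $\mathbb P(|T_n(X^{(\infty)})-T|>1/j)\le1/j+4^{-j}$ for $n_j\le n\le n_j+\Psi(n_j)$. ∎

**Lemma 3.** *Let $g$ be an even, integrable, lower semicontinuous function from the circle to $(0,\infty]$, and let $\varepsilon>0$. Then $g=\sum_{i\ge0}g_i$, where the $g_i$ are strictly positive even trigonometric polynomials and $\hat g_i(0)\le\varepsilon16^{-i}$ for $i\ge1$.*

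*Proof.* The functions $u_n(\lambda)=\frac n{n+1}\inf_{\lambda'}\{g(\lambda')+n\operatorname{dist}(\lambda,\lambda')\}$ are even, positive and continuous, and they increase strictly to $g$. Choose even trigonometric polynomials $v_n$ with $u_n<v_n<u_{n+1}$. By monotone convergence, $\int(g-v_n)\to0$. Pass to a sufficiently sparse subsequence and take successive differences. ∎

*Proof of Theorem 2.* We supply the ingredients of Lemma 2.

*The functions $h_m$.* Let $h_m(x)=\mathbb E[e_m(N)\mid G(N)=x]$ for $m\ge1$. These functions have $\mu$-mean zero. Cramér's inequality states that $|e_m(y)|\le1.09\,e^{y^2/4}$ for all $m$ and $y$ (Abramowitz and Stegun, 1964, 22.14.17). By (3.1), we may therefore take $|h_m|\le B:=2C_G$. Expanding indicators in Hermite polynomials gives
$$P_\rho=\mu\otimes\mu+\sum_{m\ge1}\rho^m(h_m\mu)\otimes(h_m\mu),\qquad|\rho|<1. \tag{A.4}$$

*The kernel.* Put $\sigma^2=\frac12\min g\in(0,1/2]$ and $\tau=1-\sigma^2$. Let $\kappa(v,\cdot)$ be the law of $G(v+\sigma N)$. By (3.1) and Markov's inequality, there is an $M$ with $\mathbb P(|N|\le M\mid G(N))\ge1/2$ a.s. For $|v|\le1$, the density of $v+\sigma N$ is at least $2c\varphi$ on $[-M,M]$, with $c>0$ independent of $v$. Hence
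$$\kappa(v,A)\ge2c\,\mathbb P(|N|\le M,\ G(N)\in A)\ge c\,\mu(A),\qquad|v|\le1. \tag{A.5}$$

*The function $b$.* Fix an integer $J\ge2$ with $J/(J-1)\le p$, and let $N_\tau=\sqrt\tau N$. On the even polynomials of degree less than $J$, consider the inner product
$$\langle\psi,\psi'\rangle=\mathbb E\big[\psi(N_\tau)\psi'(N_\tau)\mathbf 1\{|N_\tau|\le1\}\big].$$
Let $\psi_0$ represent the functional $\psi\mapsto\mathbb E\psi(N_\tau)$, and put $b=\psi_0\mathbf 1_{[-1,1]}$. The coefficients $b_m=\mathbb E[b(N_\tau)e_m(N)]$ satisfy $b_0=1$, and they vanish for odd $m$ and for $1\le m<J$. By (A.5), the first condition in (A.1) holds with $c_0=c/\|b\|_\infty$.

Define $C_1=\|b\|_\infty^2\tau^{-J}\|f\|_{J/(J-1)}^J$, where the last norm is taken with respect to $\mathrm d\lambda/(2\pi)$. This fixes $\varepsilon_0$.

*The series $V$.* By Lemma 3, write $g-\sigma^2=\sum_{i\ge0}g_i$ with $\hat g_i(0)\le\sigma^4\varepsilon_016^{-i}$ for $i\ge1$. Let $s_j$ be the sequence of Fourier coefficients of $f_*+g_0+\dots+g_j$. Then $|s_j(k)|\le s_j(0)\le\tau$, and $s_j(k)\to r(k)$ for $k\ne0$.

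Let $V$ be a centered Gaussian series with spectral density $f_*+g_0+\tau-s_0(0)$. It has variance $\tau$ and covariance $s_0(k)$ at lags $k\ne0$. Thus $\mathbb E\kappa(V(0),\cdot)=\mu$, and the first term of $\Pi_k^{(j)}$ is $P_{s_0(k)}$. Moreover, for $k\ne0$,
$$0\le\chi(k)-1=\sum_{m\ge J,\ m\text{ even}}b_m^2\Big(\frac{s_0(k)}\tau\Big)^m\le\|b\|_\infty^2\tau^{-J}|s_0(k)|^J .$$
Since $0\le f_*+g_0\le f$, the Hausdorff–Young inequality gives $\sum_k|s_0(k)|^J\le\|f\|_{J/(J-1)}^J$. This completes the verification of (A.1).

*The increments.* Put
$$c_{i,m}(k)=s_i(k)^m-s_{i-1}(k)^m=\hat g_i(k)\sum_{a=0}^{m-1}s_i(k)^as_{i-1}(k)^{m-1-a}.$$
This is a sum of products of positive semidefinite sequences. It vanishes when $|k|$ exceeds the degree of $g_i$. Also
$$0<\sum_mc_{i,m}(0)\le\hat g_i(0)\sum_mm\tau^{m-1}=\sigma^{-4}\hat g_i(0)\le\varepsilon_016^{-i}.$$

Lemma 2 now applies. By (A.4), the sums over $i$ telescope, so $\Pi_k^{(j)}=P_{s_j(k)}$ and $\Pi_k^{(\infty)}=P_{r(k)}$. At lags $k\ne0$, the sequence $s_j$ agrees with the correlation function whose spectral density is $f_*+g_0+\dots+g_j+1-s_j(0)$. This density has the required form.

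A Gaussian series with a spectral density is mixing, so all the series constructed are ergodic. If $f_*=0$, then $V$ is finitely dependent, which gives the last assertion. ∎

*Proof of Theorem 3.* Let $\mu$, $\gamma$ and $f$ be the marginal law, autocovariance and spectral density of $Y$, with $f(0)=\infty$. We use Lemma 2 with the single function $h(x)=(x-\mathbb EY(0))/\gamma(0)$ on $\{0,1\}$, and with $b\equiv1$, $c_0=\eta$ and $C_1=0$. Fix $0<\varepsilon\le\min\{1/4,\varepsilon_0/16\}$.

Let $f_\ell$ be the Fejér mean of $f$, whose coefficients are $(1-|k|/\ell)_+\gamma(k)$. We claim that $f_\ell\le Cf$, with $C$ independent of $\ell$. The Fejér kernels are dominated by symmetric decreasing kernels with bounded integrals. It therefore suffices to bound the average of $f$ over $[\lambda-\rho,\lambda+\rho]$ by $Cf(\lambda)$ for $0<\rho\le\pi$. For $\rho\le|\lambda|/2$, this follows from the uniform convergence theorem for regularly varying functions. For $\rho>|\lambda|/2$, the average is at most
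$$\frac1{2\rho}\int_{-3\rho}^{3\rho}f\le Cf(\rho)\le Cf(\lambda),$$
by Karamata's theorem and Potter's bounds (Bingham et al., 1987, Section 1.5).

With $C$ as in the claim, fix an integer $J\ge\max\{2,C/\varepsilon\}$ and put $\delta_1=1$. Given $\delta_j$, Fejér's theorem provides a prime $\ell_j$, different from the previous ones, such that $f_{\ell_j}\le(1+\varepsilon)f$ for $|\lambda|\ge\delta_j$. Since $f_{\ell_j}$ is bounded, there is $\delta_{j+1}\in(0,\delta_j)$ such that $f_{\ell_j}\le f$ for $|\lambda|<\delta_{j+1}$. Each $\lambda$ lies in at most one band $\delta_{j+1}\le|\lambda|<\delta_j$. Hence
$$\tilde f:=\frac1J\sum_{j=1}^Jf_{\ell_j}\le(1+2\varepsilon)f .$$

Partition $\mathbb Z$ by a stationary renewal process whose spacings equal $\ell_j$ with probability proportional to $1/\ell_j$. Fill the blocks with independent copies of initial segments of $Y$, and call the result $V$. This series has marginal law $\mu$ and spectral density $\tilde f$. It is a function of the Markov chain that records the current block and the position in it. That chain is finite, irreducible and aperiodic, so $\beta(n)$ decreases exponentially for $V$.

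Put $a=(1-\eta)\sqrt{1-2\varepsilon}$ and $\kappa(v,A)=a\mathbf 1\{v\in A\}+(1-a)\mu(A)$. Then (A.1) holds. The function
$$g=(1-\eta)^2f-a^2\tilde f\ \ge\ 4\varepsilon^2(1-\eta)^2f$$
is positive and lower semicontinuous, and $\hat g(0)=2\varepsilon(1-\eta)^2\gamma(0)\le\varepsilon_0/16$. Apply Lemma 3 with the constant $\varepsilon_0/16$, and take $c_{i,1}=\hat g_{i-1}$ for $i\ge1$ and $c_{i,m}=0$ for $m\ge2$.

The covariance under $\Pi_k^{(\infty)}$ is the $k$-th Fourier coefficient of $a^2\tilde f+g$, namely $(1-\eta)^2\gamma(k)$. This is also the covariance of $Y_\eta$ at lag $k$. A law on $\{0,1\}^2$ is determined by its marginals and its covariance, so the bivariate laws agree. For finite $j$, the covariance under $\Pi_k^{(j)}$ vanishes for large $k$. Lemma 2 completes the proof. ∎

## Appendix B. Proof of Theorem 4

Let $G$ be quasi-convex with a resolved upper tail, and let $X\in\mathcal S(G,r)$ with $r$ as in (2.1). The tail assumption means that $F(Q(p))<1$ for all $p\in(0,1)$. Below, *eventually* means almost surely for all sufficiently large $n$.

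The first lemma replaces the missing rate of convergence by a one-sided bound.

**Lemma 4.** *Let $\psi_j$ be countably many non-negative integrable functions of the path of $X$, and let $\psi_j(t)$ be their values on the path shifted by $t$. Let $y_j>1$ satisfy $\sum_j1/y_j<\infty$. Then eventually*
$$\frac1n\sum_{t=1}^n\psi_j(t)\le y_j\,\mathbb E\psi_j\qquad\text{for all }j\text{ simultaneously.}$$

*Proof.* We may assume $\mathbb E\psi_j>0$. By the maximal ergodic inequality, the $j$-th bound fails for some $n$ with probability at most $1/y_j$. By the Borel–Cantelli lemma, this happens for only finitely many $j$. For each of those, the bound holds for large $n$ by the ergodic theorem. ∎

The marginal distribution does converge at a rate, because the variance of $F_n$ depends only on the bivariate laws.

**Lemma 5.** *For some $c>0$, we have $\Delta_n:=\sup_u|F_n(u)-F(u)|=O(n^{-c})$ almost surely.*

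*Proof.* By (2.1) and (2.3), there is $\eta>0$ such that $F_n(u)$ and $F_n(u-)$ have variance at most $Cn^{-\eta}$, uniformly in $u$. Apply Chebyshev's inequality at the quantiles $Q(i/M)$, $1\le i<M$, and use monotonicity in between. This gives $\mathbb P(\Delta_n>2/M)\le CM^3n^{-\eta}$.

Take $M=\lceil n^{\eta/6}\rceil$. These probabilities are summable along $n_i=\lceil i^{4/\eta}\rceil$. For $n_i\le n<n_{i+1}$, we have $\Delta_n\le\Delta_{n_i}+O(1/i)$. ∎

**Lemma 6.**

(I) *Eventually, $r(k)\le CU_n(k)$ for all $k\ge1$, where $C$ depends only on $G$.*

(II) *If $q=2$, then eventually $r(k)^2\le100\,U_n(k)^2$ for all $k\ge1$.*

(III) *For each $k\ge1$, we have $\limsup_nU_n(k)^2\le2r(k)^2$ almost surely.*

*Proof.* Define $z_j$ by $\mathbb P(N>z_j)=2^{-j}$. Then
$$j/5\le z_j^2\le2j\log2,\qquad j\ge2. \tag{B.1}$$
The upper bound follows from $\mathbb P(N>z)\le e^{-z^2/2}$. For $j\ge4$, the lower bound follows from $\mathbb P(N>z)\ge\varphi(z+1)\ge0.146\,e^{-z^2}$. For $j=2,3$, it follows from $z_2>0.67$ and $z_3>1.15$.

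We will use the inequalities
$$Q(p-\Delta_n)\le Q_n(p)\le Q(p+\Delta_n). \tag{B.2}$$
Put $\omega=1-F(Q(3/4))>0$. By Lemma 5 and (B.2), eventually
$$0<\tfrac12\big(1-F(Q(15/16))\big)\le\omega_n\le2\omega. \tag{B.3}$$

(I) The interval $I=\{G\le Q(3/4)\}$ has at least one finite endpoint. Let $y_0$ be the largest modulus of a finite endpoint. For $j\ge2$, the set $E_j=\{G>Q(1-2^{-j})\}$ is the complement of an interval containing $I$, and it has Gaussian measure at most $2^{-j}$. So for each $y\in E_j$, one of two cases occurs: either $y\ge z_j$ and $I\subset(-\infty,y_0]$, or $y\le-z_j$ and $I\subset[-y_0,\infty)$.

Suppose that $\rho=r(k)\ge0$. Given $N=y$, the variable $N'$ is normal with mean $\rho y$ and variance at most one. Hence
$$\mathbb P\big(X(0)>Q(1-2^{-j}),\ X(k)\le Q(3/4)\big)\le2^{-j}\exp\big\{-\tfrac12(\rho z_j-y_0)_+^2\big\}. \tag{B.4}$$

Apply Lemma 4 to the indicators of these events for $1\le k<j$, with weights $j^3$. By Lemma 5 and (B.2), eventually $Q_n(1/2)\le Q(3/4)$, and $Q_n(1-2^{-j-1})\ge Q(1-2^{-j})$ for all $j\le\log\log n$. So eventually $p_n(k,j)$ is at most $j^3$ times the right side of (B.4), for all $k<j\le\log\log n$ with $r(k)\ge0$.

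Take logarithms, and use $\rho^2z_j^2\le2y_0^2+2(\rho z_j-y_0)_+^2$ together with (B.1). This gives
$$\rho^2\le\frac5j\Big(2y_0^2+4\log_+\frac{2^{-j}}{p_n(k,j)}+12\log j\Big). \tag{B.5}$$
Since $\rho\le1$ and $\log(j/\omega_n)\ge\log j\ge\log2$, part (I) follows from (2.4). For $r(k)<0$ there is nothing to prove.

(II) If $q=2$, then $P_\rho=P_{-\rho}$, so (B.5) holds with $\rho=|r(k)|$. Also $I$ has endpoints $\pm y_0$, whence $\omega\le e^{-y_0^2/2}$. By (B.3),
$$2y_0^2\le4\log(2/\omega_n)\le4\log(j/\omega_n).$$
The right side of (B.5) is therefore at most 80 times the $j$-th term in (2.4).

(III) Let $\rho=r(k)$. We may assume $|\rho|<1$. Since the upper tail is resolved, there are arbitrarily large $j$ for which some $u$ satisfies $2^{-j-3}<1-F(u)\le2^{-j-2}$. Fix such $j>k$ and $u$. Eventually $Q_n(1-2^{-j-1})\le u$ and $Q_n(1/2)\ge Q(1/4)$. By the ergodic theorem,
$$\liminf_np_n(k,j)\ge\mathbb P\big(G(N)>u,\ G(N')\le Q(1/4)\big).$$

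The set $\{G>u\}$ consists of at most two half-lines, so it contains $(z_{j+4},z_{j+4}+1)$ or its mirror image. The set $\{G\le Q(1/4)\}$ has Gaussian measure at least $1/4$, so it meets $[-2,2]$ in Lebesgue measure at least $1/2$. Bound the bivariate normal density from below on the product of these two sets. With (B.1), we obtain
$$\liminf_np_n(k,j)\ge\frac1{4\pi}\exp\Big\{-\frac{(z_{j+4}+3)^2}{2(1-\rho^2)}\Big\}\ge2^{-j/(1-\rho^2)}e^{-C\sqrt j},$$
where $C$ does not depend on $j$.

By (B.3), the upper limit of the $j$-th term in (2.4) is thus at most $\rho^2/(1-\rho^2)+O(j^{-1/2})$. Letting $j\to\infty$ gives
$$\limsup_nU_n(k)^2\le\min\Big\{1,\frac{\rho^2}{1-\rho^2}\Big\}\le2\rho^2.\qquad∎$$

*Proof of Theorem 4. Step 1: the block variances.* Put $\psi_l(t)=l\int(F_{t,l}-F)^2\,\mathrm dF$, so that $\mathbb E\psi_l(t)=w(l)$. Replacing $F$ by $F_n$ inside the square changes the integrand by at most $2\Delta_n$. The function $(F_{t,l}-F)^2$ has total variation at most 4, so replacing $\mathrm dF$ by $\mathrm dF_n$ changes its integral by at most $4\Delta_n$. Hence $W_n(l)$ differs from the average of $\psi_l(1),\dots,\psi_l(n-l+1)$ by at most $6l\Delta_n$.

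For each fixed $l$, the ergodic theorem and Lemma 6(III) now give, almost surely,
$$W_n(l)\to w(l),\qquad\limsup_nR_{n,a}(l)\le2\Sigma_a(l),\quad a=1,2. \tag{B.6}$$
Next, apply Lemma 4 to the $\psi_{l_i}$ with weights $2i^2$. By Lemma 5 and (2.2), eventually
$$W_n(l_i)\le2i^2w(l_i)+1\le2i^2\Sigma_q(l_i)\qquad\text{for all admissible }i. \tag{B.7}$$

*Step 2: the choice of $q_n$.* If $q=2$, then (B.7) and Lemma 6(II) give $W_n(l_i)\le200\,i^2R_{n,2}(l_i)$ for all admissible $i$. So $q_n=2$ eventually.

If $q=1$ and $X$ is IE-LRD, then $r(k)\sim ck^{-D}$ with $D\le1$. For $D<1$, the ratio $\Sigma_1(l)/\Sigma_2(l)$ grows at least like a positive power of $l$. For $D=1$, it grows like $\log l$. Since $\log l_i=2^i\log2$, (2.2) provides a fixed $i$ with $w(l_i)>400\,i^2\Sigma_2(l_i)$. By (B.6), $q_n=1$ eventually.

Thus eventually $q_n\ge q$ in all cases, and $q_n=q$ if $X$ is IE-LRD.

*Step 3: the block length diverges.* Since $U_n\le1$, we have $R_{n,q_n}\le R_{n,q}$ eventually. By (B.6) and (2.2),
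$$\limsup_nR_{n,q_n}(l_i)\le2C\big(1+w(l_i)\big)$$
for each fixed $i$, with $C$ as in (2.2). Every fixed $i>2C$ therefore eventually satisfies the inequality that defines $i_n$. Hence $i_n\to\infty$ almost surely, and eventually that inequality holds at $i=i_n$.

*Step 4: conclusion.* Suppose that $X$ is not IE-LRD. Then $\Sigma_q$ is bounded, and (B.7) gives $1\le1+W_n(K_n)\le Ci_n^2$ eventually. So the test eventually reports no IE-LRD, and $\hat d_n\to0=d(X)$ almost surely.

Suppose that $X$ is IE-LRD. Then $r(k)>0$ for all but finitely many $k$. By Lemma 6(I), eventually $\Sigma_q(l)\le CR_{n,q}(l)$ for all $l$. Combining this with the definition of $i_n$ and with (B.7), we get eventually
$$\frac{\Sigma_q(K_n)}{C\,i_n}\le1+W_n(K_n)\le3\,i_n^2\,\Sigma_q(K_n).$$
Since $\Sigma_q(K_n)\ge c\log K_n=c\,2^{i_n}\log2$, the left side eventually exceeds $i_n^3$, and the test reports IE-LRD. Finally, $\log i_n=o(\log K_n)$ and $\log\Sigma_q(l)/\log l\to1-qD=2d(X)$. Hence $\hat d_n\to d(X)$ almost surely. ∎
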